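# Diversity-aware clustering: running-time lower bounds under SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

In diversity-aware clustering, $k$ centers are chosen among $n$ points so that each of $t$ possibly intersecting groups supplies a number of centers within a prescribed range. Thejaswi, Gadekar, Ordozgoiti and Gionis approximate the $k$-median, $k$-means and $k$-supplier versions by enumerating $2^{kt}$ constraint patterns. We study how far this factor can be reduced.

Assume the Strong Exponential Time Hypothesis (SETH). For every $\delta>0$ and every sufficiently large fixed $k$, we show that no constant-factor approximation runs in time $O(k^{(1/2-\delta)t}n^{k/\log^2k})$. This holds on a line, with lower bounds only, and with a feasible solution supplied. The exponent $1/2$ is optimal: randomized algorithms attain it with factor $3$ for $k$-supplier, and with factor $1+\epsilon$ for all three objectives on a line. For exact solutions on a line, the optimal exponent under SETH is $1$. Under a gap version of SETH, permitting additive violations of $k^\nu$, with $\nu<1/2$, lowers the exponent $1/2$ by at most $\nu$.

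## 1 Introduction

Rules for forming a committee often mention several attributes at once. One candidate may count towards a regional quota, an age quota and a professional quota, so the quotas cannot be filled separately. Whoever writes such rules may want to know how much computation each further quota costs.

Diversity-aware clustering makes this question precise. We are given clients and facilities in a metric space, together with $t$ groups of facilities. We must open $k$ facilities, respect a lower and an upper bound for each group, and minimize a clustering objective.

Thejaswi et al. [1] give parameterized approximations with factors $1+2/e+\epsilon$ for $k$-median, $1+8/e+\epsilon$ for $k$-means and $5$ for $k$-supplier. Gadekar et al. [4] lower the last factor to $3$. Under standard assumptions, these factors cannot be improved further in time fixed-parameter in $k+t$ [1, 4]. What remains is the running time. All these algorithms guess the group memberships of every center, so each group multiplies their running time by $2^k$. We call this multiplier the *base*.

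Our contributions are as follows; see also Table 1. The lower bounds hold for every $\delta>0$ and all sufficiently large fixed $k$.

- Under SETH, no constant-factor approximation has base $k^{1/2-\delta}$, and neither does any algorithm for feasibility (Theorem 4.4). The dependence on $k$ alone may be arbitrary, and the polynomial in $n$ may have degree $k/\log^2k$.
- Under Gap-SETH, no constant-factor approximation has base $k^{1/2-\nu-\delta}$, even if it may miss every bound by $k^\nu$ (Theorem 4.5).
- Under SETH, no exact algorithm on a line has base $k^{1-\delta}$ (Theorem 4.6).
- The two SETH bounds are tight. Randomized algorithms with base $O(\sqrt k)$ give factor $3$ for $k$-supplier, $3+\epsilon$ for $k$-median, $9+\epsilon$ for $k$-means, and $1+\epsilon$ on a line (Theorem 5.2). Base $k+1$ suffices for exact solutions on a line.

Under SETH, therefore, accepting a small error on a line replaces the base by roughly its square root. Accepting a large error gains essentially nothing more.

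Section 2 reviews earlier work and Section 3 gives definitions. Section 4 proves the lower bounds, and Section 5 the matching upper bounds. Sections 6 and 7 discuss open problems and conclude.

## 2 Related work

Diversity-aware $k$-median was introduced in [2], and the enumeration of constraint patterns in [3]. Later work gives approximation schemes in Euclidean space [6] and hardness results for instances with easy feasibility [5]. Inamdar [7] treats matroid and matchoid constraints.

Two running-time lower bounds have been stated for these problems. The first excludes time $|F|^{k-\epsilon}$ under SETH, where $F$ is the set of facilities [1, 3]. Its instances have $t=|F|$, so it does not limit the base. The second [3, Theorem 6.1] excludes base $\alpha_{\max}+1-\epsilon$ for feasibility, where $\alpha_{\max}$ is the largest lower bound. The argument given there is a reduction from Set Cover. It covers only $\alpha_{\max}=1$, and it needs the $2^t$ bound for Set Cover, which is not known to follow from SETH [8].

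The closest results concern integer programs with $t$ equations. Knop, Pilipczuk and Wrochna [9] exclude time $2^{o(t\log t)}$ for $0/1$ matrices under the Exponential Time Hypothesis. Their solutions grow with $t$, and the constant in the exponent is unspecified. Jansen and Rohwedder [10] obtain a tight SETH bound in terms of the size of the input numbers. Their reduction uses large coefficients, whereas group memberships are $0$ or $1$.

We borrow two ideas. From Abboud, Bringmann, Hermelin and Shabtay [11] we take the use of Behrend's sets [12] to test, with one equation, that several copies of a value agree. From Lindström's detecting matrices [13], in the Fourier form of Bshouty [14], we take a triangular system that lets many tests share the same rows. Detecting matrices are also the tool of [9].

Composing these ideas linearly produces entries larger than $1$. Splitting such entries over several rows then destroys the constant in the exponent. Our new ingredient is a nonlinear encoding by tilings, which keeps every entry in $\{0,1\}$. Its side effects on other tests vanish whenever its own test is passed.

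## 3 Diversity-aware clustering problems

**Problem 1.** The input is a metric space $(U,d)$ with $n=|U|$, clients $C\subseteq U$, facilities $F\subseteq U$, groups $G_1,\dots,G_t\subseteq F$, an integer $k$, and vectors $\alpha\le\beta$ in $\{0,\dots,k\}^t$. Write $\chi(S)=(|S\cap G_i|)_{i\in[t]}$. A set $S\subseteq F$ is *feasible* if $|S|=k$ and $\alpha\le\chi(S)\le\beta$. We seek a feasible set minimizing one of

$$\sum_{c\in C}d(c,S),\qquad \sum_{c\in C}d(c,S)^2,\qquad \max_{c\in C}d(c,S).$$

These are the $k$-median, $k$-means and $k$-supplier objectives. The minimum is denoted by OPT. An instance has *lower bounds only* if every $\beta_i=k$. Logarithms are binary.

A *$(q,\Delta)$-formula* is a CNF formula whose clauses have between $1$ and $q$ literals, and whose variables each occur in at most $\Delta$ clauses. We write $N$ for its number of variables. By the sparsification lemma [15], SETH is equivalent to the first statement below.

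**SETH.** For every $\epsilon>0$ there are $q,\Delta$ such that satisfiability of $(q,\Delta)$-formulas cannot be decided in time $O(2^{(1-\epsilon)N})$.

**Gap-SETH.** For every $\epsilon>0$ there are $q,\Delta$ and $\gamma>0$ such that time $O(2^{(1-\epsilon)N})$ does not suffice to distinguish satisfiable $(q,\Delta)$-formulas from those in which every assignment falsifies at least $\gamma N$ clauses.

The second statement is a bounded-occurrence form of the gap hypothesis used in [16]. Only Theorem 4.5 needs it. Our reductions are deterministic. They also exclude randomized algorithms when the hypotheses are assumed for randomized algorithms, as we do in claims of tightness.

## 4 Computational complexity

Throughout this section $q$ and $\Delta$ are fixed first. Terms $o(1)$ tend to zero as $k\to\infty$, uniformly in the formula. Terms $O_k(1)$ may depend on $k$ but not on the formula.

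### 4.1 From formulas to equality tests

For an integer $w\ge1$, put $D=w\Delta$. We begin with a version of Behrend's construction.

**Lemma 4.1.** There is a map $\psi:\{0,1\}^w\to\{0,\dots,R\}$, with $w\le\log R\le w+O(\sqrt w\log 2w)$, such that for every $r\le D$,

$$\psi(x_1)+\dots+\psi(x_r)=r\,\psi(x_0)\iff x_0=x_1=\dots=x_r .$$

*Proof.* Let $s=\lceil\sqrt w\rceil$ and $Q=D2^s$. Encode $x$ injectively as a vector $u\in\{0,\dots,2^s-1\}^s$, and set

$$\psi(x)=\sum_{i=1}^{s}u(i)Q^{i-1}+\|u\|_2^2\,Q^s .$$

We may take $R=s4^sQ^s$. Adding $r$ such numbers causes no carries in the lowest $s$ digits in base $Q$. The equation therefore gives $\sum_{j\ge1}u_j=ru_0$ and $\sum_{j\ge1}\|u_j\|_2^2=r\|u_0\|_2^2$. Hence $\sum_{j\ge1}\|u_j-u_0\|_2^2=0$. The converse is immediate. ∎

Split the variables of a $(q,\Delta)$-formula into *packets* of $w$ variables, padding the last one. A clause *reads* a packet if it contains one of its variables. Discard unread packets, leaving $P\le N/w+1$. Number the readers of packet $p$ as $0,1,\dots,r_p$, so that $r_p<D$.

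A *view* of a clause is an assignment to the packets it reads that satisfies it. Suppose each clause has chosen a view, and reader $j$ assigns $x_j$ to packet $p$. Call $p$ *disputed* if these values are not all equal. By Lemma 4.1, this happens exactly when the integer

$$\operatorname{def}(p)=\sum_{j=1}^{r_p}\psi(x_j)-r_p\psi(x_0)$$

is nonzero.

**Observation 4.2.** A satisfiable formula has views with no disputed packet. Conversely, views with $\sigma$ disputed packets yield an assignment that falsifies at most $D\sigma$ clauses.

For the second claim, give each packet the value chosen by its reader $0$. Only readers of disputed packets can then be falsified.

### 4.2 Packing the tests into few groups

We now perform the tests with about one group per packet, for packets of about $\frac12\log k$ variables. A *transversal* of a partition $F=F_1\cup\dots\cup F_k$ contains exactly one facility from each class. The parameter $\theta$ below is needed only for Theorem 4.5, and can be taken as $0$ on a first reading.

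**Proposition 4.3.** Fix $\theta\in[0,1/2)$ and a sufficiently large $k$. From a $(q,\Delta)$-formula one can construct facilities $F=F_1\cup\dots\cup F_k$, groups $G_1,\dots,G_t$ and a vector $b\in\{0,\dots,k\}^t$, in time polynomial in $N$ and $|F|$, with

$$t\log k\le\frac{N}{1/2-\theta-o(1)}+O_k(1),\qquad \log|F|\le O\!\left(\frac{N\log k}{k}\right)+O_k(1).$$

Moreover:

(a) For every transversal $S$, the entries of $\chi(S)-b$ sum to zero.

(b) The formula is satisfiable if and only if some transversal has $\chi(S)=b$.

(c) If a transversal has $\|\chi(S)-b\|_\infty\le k^\nu$, where $\nu\le1/2$, then some assignment falsifies at most $k^{2(\nu-\theta)+o(1)}N+O_k(1)$ clauses.

*Proof.* **Parameters.** Let $m$ be the largest integer with $q\Delta m2^m\le k$, so that $2^m=\Theta(k/\log k)$. Call $a\subseteq[m]$ an *address* if $\bigl||a|-m/2\bigr|\le m^{2/3}$. By Chebyshev's inequality there are $L=(1-o(1))2^m$ addresses. Each address has at most

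$$J=(m+1)^{2m^{2/3}}=k^{o(1)}$$

addresses as subsets. Put $\tau=\lceil k^\theta\rceil$, and let $w$ be the largest integer with

$$D\tau R\le 2^{m/2-m^{2/3}-1}.\tag{1}$$

Then $w=(1/2-\theta-o(1))\log k$. Also $w\le m$, so $qDL\le k$.

**Blocks and groups.** A packet shares a reader with fewer than $qD$ other packets. Greedily partition the packets into $qD$ sets so that no clause reads two packets of one set. Cut each set into *blocks* of $L$ packets, with at most one smaller block per set. The number of blocks is

$$B\le P/L+qD\le N/(wL)+O_k(1).$$

Within each block, give the packets distinct addresses $a(p)$. Create $2^m$ groups for the block, indexed by $\omega\in\{0,1\}^m$. Thus $t=2^mB$, which gives the bound on $t$.

**Facilities.** At most $DL$ clauses read packets of any one block. Each clause therefore shares a block with at most $q(DL-1)<k$ other clauses. Greedily color the clauses with $k$ colors so that clauses sharing a block get different colors.

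Class $F_i$ has one facility for every way of choosing views for the clauses of color $i$. An unused color has one facility, the empty choice. For each color and block, at most one clause of that color reads from the block, and it reads just one packet there. Hence $|F_i|\le2^{wB}$, which gives the bound on $|F|$. A transversal is precisely a choice of one view for each clause.

**Tiles.** Fix a packet with address $a$ and readers $0,\dots,r$, and put $Y=\tau R$. List the points of $\{0,1\}^a$ of even weight as $v_1,v_2,\dots$ and those of odd weight as $v'_1,v'_2,\dots$. By (1), each list has length at least $rY$.

For $x\in\{0,1\}^w$, write $y=\tau\psi(x)$ and $y'=Y-y$. Define

$$\begin{aligned}
T_j(x)&=\{v_i:(j-1)y<i\le jy\}\cup\{v'_i:(j-1)y'<i\le jy'\}\qquad(1\le j\le r),\\
T_0(x)&=\{v_i:ry<i\le rY\}\cup\{v'_i:ry'<i\le rY\},\\
T_*&=\{v_i,v'_i:1\le i\le rY\}.
\end{aligned}$$

Let $\operatorname{bal}(T)$ be the number of even points of $T$ minus the number of odd points. The tiles have three properties.

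1. The sizes $|T_j(x)|=Y$ for $j\ge1$ and $|T_0(x)|=rY$ do not depend on $x$. They sum to $|T_*|$.
2. For each $x$, the sets $T_0(x),\dots,T_r(x)$ partition $T_*$.
3. We have $\operatorname{bal}(T_j(x))=2y-Y$ for $j\ge1$, $\operatorname{bal}(T_0(x))=r(Y-2y)$, and $\operatorname{bal}(T_*)=0$.

**Memberships.** Consider a facility and a block. If no clause of the facility's color reads from the block, the facility belongs to none of its groups. Otherwise a unique such clause reads a unique packet $p$ of the block, say as reader $j$ and with value $x$. The facility then belongs to group $\omega$ exactly when the restriction $\omega|_{a(p)}$ lies in the tile $T_j^p(x)$ of that packet.

The entry of $b$ at group $\omega$ is the number of packets $p$ in the block with $\omega|_{a(p)}\in T_*^p$. It is at most $L\le k$.

**The error of a transversal.** Fix a transversal $S$ and a block. On this block, $\chi(S)-b$ is the function $E=\sum_pE_p$ on $\{0,1\}^m$, where

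$$E_p(\omega)=\sum_{j=0}^{r_p}\mathbf 1\bigl[\omega|_{a(p)}\in T_j^p(x_j)\bigr]-\mathbf 1\bigl[\omega|_{a(p)}\in T_*^p\bigr]$$

and $x_j$ is the value that reader $j$ assigns to $p$. By property 1, every $E_p$ sums to zero, which proves (a). By property 2, $E_p$ vanishes identically when $p$ is undisputed. With Observation 4.2, this proves the forward direction of (b).

For the remaining claims we use the Fourier coefficients

$$\widehat f(a)=2^{-m}\sum_\omega f(\omega)(-1)^{\sum_{i\in a}\omega_i}.$$

Since $E_p$ depends only on the coordinates in $a(p)$, we have $\widehat{E_p}(a)=0$ unless $a\subseteq a(p)$. Property 3 gives

$$\widehat{E_p}(a(p))=2^{-|a(p)|}\cdot2\tau\operatorname{def}(p).$$

Let $p$ be a disputed packet whose address is inclusion-maximal among the disputed packets of the block. Every other packet $p'$ of the block has either $E_{p'}=0$ or $a(p)\not\subseteq a(p')$. Therefore

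$$|\widehat E(a(p))|=|\widehat{E_p}(a(p))|\ge\tau\,2^{-m/2-m^{2/3}}.\tag{2}$$

In particular, $E=0$ implies that no packet of the block is disputed. Observation 4.2 now completes (b).

If the block has $\sigma$ disputed packets, at least $\sigma/J$ of them have maximal addresses. Parseval's identity and (2) give

$$\|E\|_\infty^2\ge\sum_a\widehat E(a)^2\ge\frac{\sigma}{J}\,\tau^2\,2^{-m-2m^{2/3}}.$$

Under the assumption of (c), it follows that $\sigma\le k^{2(\nu-\theta)+o(1)}L$ in every block. Since $DBL\le\Delta N+O_k(1)$, Observation 4.2 proves (c). ∎

### 4.3 Lower bounds for approximation

**Theorem 4.4.** Assume SETH, and let $0<\delta<1/2$. For every sufficiently large fixed $k$, neither of the following tasks can be solved in time $O(k^{(1/2-\delta)t}n^{k/\log^2k})$, even with lower bounds only:

(i) deciding whether a feasible solution exists;

(ii) approximating any of the three objectives within any constant factor $\rho$, when the points lie on a line and a feasible solution is supplied.

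*Proof.* Take $q,\Delta$ from SETH with $\epsilon=\delta$. Apply Proposition 4.3 with $\theta=0$, and use $b$ as the vector of lower bounds. By (a), a transversal with $\chi(S)\ge b$ has $\chi(S)=b$. By (b), such a transversal exists exactly when the formula is satisfiable.

For (i), add the classes $F_1,\dots,F_k$ as groups with lower bound $1$. Every feasible set is then a transversal.

For (ii), instead add $k$ spare facilities. The $j$-th belongs to $G_i$ exactly when $b_i\ge j$, so the spare facilities form a feasible solution. Let

$$n_0=\max(k,|F_1|,\dots,|F_k|),\qquad H=n_0+\lceil\rho kn_0^2\rceil+1.$$

Place the spare facilities at $1,\dots,k$. For each $i\in[k]$, place one client at $iH$ and the class $F_i$ at $iH+1,\dots,iH+|F_i|$.

A transversal costs at most $kn_0^2$ under each objective. Any other set of $k$ facilities misses a class, so it costs at least $H-n_0>\rho kn_0^2$. Thus a $\rho$-approximation returns a feasible transversal exactly when the formula is satisfiable.

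In both cases, Proposition 4.3 gives

$$k^{(1/2-\delta)t}\le O_k(1)\,2^{(1-2\delta+o(1))N},\qquad n^{k/\log^2k}\le O_k(1)\,2^{O(N/\log k)}.$$

For large $k$, the construction and the assumed algorithm together take time $O(2^{(1-\delta)N})$. This contradicts SETH. ∎

Task (i) is Set Multicover on a universe of $t$ elements with demands at most $k$, so the bound applies to that problem as well.

**Theorem 4.5.** Assume Gap-SETH, and let $\nu\ge0$ and $\delta>0$ satisfy $\nu+\delta<1/2$. For every sufficiently large fixed $k$ and every constant $\rho$, no algorithm running in time $O(k^{(1/2-\nu-\delta)t}n^{k/\log^2k})$ finds, on every feasible instance, $k$ facilities of cost at most $\rho\cdot\mathrm{OPT}$ that violate each bound by at most $k^\nu$. This holds for each of the three objectives, even on a line.

*Proof.* Take $q,\Delta,\gamma$ from Gap-SETH with $\epsilon=\delta/2$. Build the instance of Theorem 4.4(ii), now with $\theta=\nu+\delta/2$ and $\alpha=\beta=b$. Accept if the algorithm returns a transversal $S$ with $\|\chi(S)-b\|_\infty\le k^\nu$.

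A satisfiable formula is accepted, by the same cost comparison as before. If we accept, Proposition 4.3(c) gives an assignment that falsifies at most $k^{-\delta+o(1)}N+O_k(1)$ clauses. This is less than $\gamma N$ once $k$, and then $N$, is large.

Finally, $(1/2-\nu-\delta)/(1/2-\theta)\le1-\delta$. The total time is therefore $O(2^{(1-\delta+o(1))N})$, a contradiction for large $k$. ∎

### 4.4 Exact solutions on a line

When the optimum is required, the geometry can force many facilities to make the same choice. Together they act as one facility with large coefficients, and this doubles the exponent.

**Theorem 4.6.** Assume SETH, and let $0<\delta<1$. For every sufficiently large fixed $k$, none of the three objectives can be minimized exactly on a line in time $O(k^{(1-\delta)t}n^{\log k})$.

*Proof.* Take $q,\Delta$ from SETH with $\epsilon=\delta/2$. Let $K=\lceil\log^3k\rceil$ and $M=\lfloor k/K\rfloor$. Use Section 4.1 with the largest $w$ such that $2DR\le M$. Then $w=(1-o(1))\log k$.

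**Options.** If reader $j$ assigns $x$ to packet $p$, let it contribute $\psi(x)$ to $p$ when $j\ge1$, and $r_p(R-\psi(x))$ when $j=0$. The contributions are nonnegative and total $r_pR+\operatorname{def}(p)\le M$.

Split the clauses into $K$ sets of size at most $\lceil\Delta N/K\rceil$. An *option* for a set is a choice of views for its clauses. Put $X=2^{qw\lceil\Delta N/K\rceil}$ and list the options of each set as $0,\dots,X-1$, repeating some if necessary.

Option $x$ of set $s$ has a contribution vector $u_s(x)\in\{0,\dots,M\}^P$. By Observation 4.2, the formula is satisfiable exactly when there are options $x_1,\dots,x_K$ with

$$\sum_{s=1}^Ku_s(x_s)_p=r_pR\quad\text{for every packet }p.\tag{3}$$

**Chains.** For $s\in[K]$, $j\in[M]$ and $0\le x<X$, place facility $(s,j,x)$ at $8XMs+4Xj+2x$. The facilities with first index $s$ form *chain* $s$. Put a client at every integer point from the leftmost to the rightmost facility of each chain.

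For each $(s,j)$, a group requires exactly one facility of the form $(s,j,x)$. To reach size $k$, add $k-KM$ facilities at negative positions, each forced by its own group.

For each packet $p$, a group contains the facilities $(s,j,x)$ with $j\le u_s(x)_p$ and requires exactly $r_pR$ centers. Call a solution *uniform* if each chain uses the same option at all its $M$ positions. For a uniform solution, the packet requirements are exactly (3).

**Cost.** Let a feasible solution use option $x_{s,j}$ at $(s,j)$. Every client is served within its own chain. Consecutive centers in a chain are at distance $2y_{s,j}$, where

$$y_{s,j}=2X+x_{s,j+1}-x_{s,j}.$$

Let $z=2$ for $k$-means and $z=1$ otherwise. Put $\xi(y)=\sum_{i=1}^yi^z$ and $\phi(y)=\xi(y)+\xi(y-1)$. The $k$-median or $k$-means cost is

$$Z+\sum_{s=1}^K\sum_{j=1}^{M-1}\phi(y_{s,j}),\qquad Z=\sum_{s=1}^K\bigl(\xi(2x_{s,1})+\xi(2X-2-2x_{s,M})\bigr).$$

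The function $\phi$ is strictly convex, since $\phi(y+1)-\phi(y)=(y+1)^z+y^z$ increases with $y$.

**Controlling the ends.** Attach the numbers $x$ and $\xi(2x)$ to each facility $(s,1,x)$. Attach $x$ and $\xi(2X-2-2x)$ to each facility $(s,M,x)$. For each of these four kinds of number and each binary digit position, create a group of the facilities, from all chains, whose digit is $1$. There are $g=O(\log X)$ such groups.

Prescribing exact counts for these groups fixes $\sum_sx_{s,1}$, $\sum_sx_{s,M}$ and $Z$. We create one instance for every prescription under which the first two sums agree. There are at most $(K+1)^g$ instances.

In any feasible solution of such an instance, the numbers $y_{s,j}$ have average $2X$. By strict convexity, the $k$-median or $k$-means cost is at least

$$Z+K(M-1)\phi(2X),$$

with equality exactly for uniform solutions. For $k$-supplier, clients beyond the end centers of a chain are at distance less than $2X$. The cost is thus $\max y_{s,j}\ge2X$, again with equality exactly for uniform solutions.

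Options satisfying (3) give a uniform solution that is feasible for its own prescription. Hence the formula is satisfiable exactly when some instance attains its stated threshold.

**Running time.** We have $\log X=O(N/\log^2k)+O_k(1)$, $n=O(kX)$ and $t=P+k+g$. Thus $t\log k\le(1+o(1))N+O_k(1)$. Both $n^{\log k}$ and the number of instances are at most $O_k(1)\,2^{O(N/\log k)}$. The total time is $O(2^{(1-\delta+o(1))N})$, which contradicts SETH for large $k$. ∎

## 5 Parameterized approximation algorithms

This section shows that the exponents in Theorems 4.4 and 4.6 cannot be raised. Here poly denotes a polynomial in the input size whose degree is an absolute constant.

For exact solutions on a line, scan the facilities from left to right. Record the last center opened, the number of centers and their group counts. Opening the next center determines the cost of the clients in between. This dynamic program takes time $(k+1)^t\,\mathrm{poly}$.

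For approximation we adapt a known device: keep only those partial sums that lie near the segment from the origin to the target. It is used for integer programs in [17, 10], and with a random order for knapsack in [18].

**Lemma 5.1.** For each objective, an instance with $h$ weighted clients can be solved exactly, with probability at least $1/2$, in time $3^h\,O(\sqrt k)^t\,\mathrm{poly}$.

*Proof.* Add $k$ *slack items*. The $j$-th may contribute any $0/1$ vector supported on $\{i:\beta_i-\alpha_i\ge j\}$. A set $S$ of $k$ facilities is feasible exactly when the slack items can complete $\chi(S)$ to $\beta$.

Give each facility and slack item an independent uniform time in $[0,1]$, and process them in that order. A state records the number of centers, the partial sum and the set of clients already assigned. It stores the least assignment cost found.

A facility is either skipped, or opened and given a subset of the unassigned clients. A slack item contributes one of its at most $2^t$ vectors. After an item with time $x$, discard the states whose sum is at $\ell_1$-distance more than $4t\sqrt k$ from $c=\lfloor kx\rfloor\beta/k$. The number of sums retained is at most

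$$\sum_{s\in\mathbb Z^t}e^{\,t-\|s-c\|_1/(4\sqrt k)}\le\bigl(e(2+8\sqrt k)\bigr)^t,$$

which gives the running time. Return the solution stored for $k$ centers, sum $\beta$ and all clients.

Fix an optimal solution and its slack vectors. Exactly $\beta_i$ items contribute to coordinate $i$. Let $s_i(x)$ count those with time at most $x$. The Dvoretzky–Kiefer–Wolfowitz inequality [19] states that, for $\lambda>0$,

$$\Pr\Bigl[\sup_x|s_i(x)-x\beta_i|>\lambda\sqrt{\beta_i}\Bigr]\le2e^{-2\lambda^2}.$$

The supremum therefore has expectation less than $1.5\sqrt k$. By Markov's inequality, the $t$ suprema sum to at most $3t\sqrt k$ with probability at least $1/2$. Since $\|c-x\beta\|_1\le t$, no state of the optimal solution is then discarded. ∎

**Theorem 5.2.** For every $\epsilon>0$, randomized algorithms running in time $f(k,\epsilon)\,O(\sqrt k)^t\,\mathrm{poly}$, for a computable $f$, achieve:

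(i) factor $3$ for $k$-supplier in any metric, and $1+\epsilon$ on a line;

(ii) factors $3+\epsilon$ for $k$-median and $9+\epsilon$ for $k$-means in any metric;

(iii) factor $1+\epsilon$ for $k$-median and $k$-means in Euclidean space of any dimension.

*Proof.* In each case we reduce the number of clients by a standard method and apply Lemma 5.1.

(i) As in [4], farthest-first traversal [20] selects at most $k$ clients with covering radius $\lambda\le2\,\mathrm{OPT}$. An optimal solution for these clients costs at most $\lambda+\mathrm{OPT}$ on all clients. On a line, instead retain a maximal set of clients at pairwise distances greater than $\epsilon\lambda/2$. It has size $O(k/\epsilon)$, and every client is within $\epsilon\,\mathrm{OPT}$ of it.

(ii) Start with a constant-factor solution $A$ to the unconstrained problem [21], and repeatedly add the facility that lowers its cost most. Adding all $k$ optimal centers would bring the cost to at most OPT. Each step therefore removes at least a $1/k$ fraction of the excess over OPT. After $O(k\log(1/\epsilon))$ steps the cost is at most $(1+\epsilon)\mathrm{OPT}$.

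Move every client to its nearest point of $A$ and solve the resulting weighted instance. Let $z=1$ for $k$-median and $z=2$ for $k$-means. Moving the clients changes the $z$-th root of any solution's cost by at most $(1+\epsilon)\mathrm{OPT}^{1/z}$. The factor is thus $(3+2\epsilon)^z$, and we rescale $\epsilon$.

(iii) In randomized polynomial time one can compute $(k/\epsilon)^{O(1)}$ nonnegatively weighted clients that preserve the cost of every set of $k$ Euclidean centers within a factor $1\pm\epsilon$ [22]. Solve that instance and rescale $\epsilon$. ∎

**Table 1.** Bases of the dependence on $t$, for large fixed $k$. The lower bounds assume SETH, except in the last row, which assumes Gap-SETH.

| Task | Base excluded | Base achieved |
|---|---|---|
| Feasibility | $k^{1/2-\delta}$ | $O(\sqrt k)$ |
| $k$-supplier, factor $3$ | $k^{1/2-\delta}$ | $O(\sqrt k)$ |
| $k$-median and $k$-means, factors $3+\epsilon$ and $9+\epsilon$ | $k^{1/2-\delta}$ | $O(\sqrt k)$ |
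| $k$-median and $k$-means, factors $1+\frac2e+\epsilon$ and $1+\frac8e+\epsilon$ | $k^{1/2-\delta}$ | $2^k$ [1] |
| Any objective on a line, factor $1+\epsilon$ | $k^{1/2-\delta}$ | $O(\sqrt k)$ |
| Any objective on a line, exact | $k^{1-\delta}$ | $k+1$ |
| Constant factor, violation $k^\nu$ | $k^{1/2-\nu-\delta}$ | $O(\sqrt k)$ |

## 6 Limitations, future work and open problems

**Limitations.** Our tight results determine the base only up to a factor $k^{o(1)}$. The hard instances have many more groups than centers, and we make no claim of optimality when $k$ is much larger than $t$.

**Future directions.** Theorem 4.5 shows that constant violations leave the exponent at $1/2$ under Gap-SETH. It would be useful to derive this from SETH alone. For $\nu>0$ we have no algorithm matching the exponent $1/2-\nu$.

**Open problems.** Theorem 4.4 applies to the factors $1+2/e+\epsilon$ and $1+8/e+\epsilon$ of [1], but our algorithms do not reach those factors in general metrics. Can they be attained with base $k^{1/2+o(1)}$?

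## 7 Conclusions

Under SETH, the factor $2^{kt}$ in constant-factor approximations for diversity-aware clustering can be reduced to $k^{(1/2+o(1))t}$ and no further. For $k$-supplier, this running time is compatible with the optimal factor $3$. On a line it is compatible with factor $1+\epsilon$, while exact optimization requires $k^{(1-o(1))t}$.
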